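# When are generalized Filippov solutions classical? A cycle criterion for semialgebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Filippov solutions were introduced because a system may reach the origin at a prescribed time $T$ along a path of infinite length. This paper asks what causes such behavior in semialgebraic differential inclusions. It is shown that a bounded solution can accumulate infinite length at $T$ only if frozen-time systems arbitrarily close to $T$ acquire periodic orbits under arbitrarily small velocity errors, measured relative to instantaneous plus mean speed. No potential, Lyapunov function, stability or continuity is assumed. For a time-invariant semialgebraic inclusion multiplied by any nonnegative scalar gain, all generalized solutions are classical unless arbitrarily small errors of direction create closed orbits. For linear semialgebraic systems, a uniform bound on the frozen-time sensitivity function is necessary and sufficient for generalized solutions to be classical under all semialgebraic scalar gains and integrable semialgebraic disturbance bounds.

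*Keywords:* Filippov solution; prescribed-time system; finite length; frozen-time analysis; semialgebraic geometry

## 1 Introduction

Prescribed-time controllers and observers steer a state to zero at a chosen instant $T$, often by means of gains that diverge at $T$ (Song et al., 2017). Seeber (2023) found that the resulting trajectories may have unbounded variation, so that they cannot be continued as solutions in the sense of Filippov (1988). He introduced generalized solutions, which can be continued. He also exhibited bounded solutions that have no limit at $T$. This leaves the question of which feature of the right-hand side causes these two failures.

Both are excluded if bounded trajectories have finite length. Finite length is known for analytic and tame gradient systems (Łojasiewicz, 1984; Kurdyka, 1998), for suitable gradient-like systems (Bárta et al., 2012), and for tame sweeping processes (Daniilidis and Drusvyatskiy, 2017). In each case the velocity is tied to a given potential or moving set. Daniilidis and Drusvyatskiy point out that limit cycles obstruct an extension to general systems. For cone fields, Bernard and Suhr (2018) construct Lyapunov functions from the absence of closed curves in enlarged cones. Equilibria count as recurrent in their theory, so it does not bound the length of a trajectory approaching one. Frozen-time eigenvalues of linear prescribed-time systems are studied by Shakouri (2022), but the frozen-time matrices in both of Seeber's examples are Hurwitz.

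The present paper shows that, for semialgebraic inclusions, approximate periodic orbits of the frozen-time systems are the only obstruction to finite length. The proof rests on a result of independent interest. For a bounded semialgebraic inclusion, some semialgebraic relation lies between exact and slightly perturbed reachability, and trajectories can be rerouted through boundedly many points at every scale. Perturbed reachability has been studied with regard to decidability (Asarin and Bouajjani, 2001). Here only velocities are perturbed, so a path cannot jump over a barrier, however thin.

Section 2 defines cycles and Section 3 gives motivating examples. Section 4 proves the rerouting theorem. Section 5 contains the main Theorems 5.1 and 5.4, Section 6 treats linear systems, and Section 7 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $B(c,r)$ is an open ball, and $\tau=T-t$. Set-valued maps may have empty values and are semialgebraic if their graphs are. A *family* of sets or maps is always jointly semialgebraic in its parameter $a$ and its variables. Quantifier elimination, semialgebraic choice, uniform finiteness and Puiseux expansions are used freely (Bochnak et al., 1998). Constants $C$, and the bound in "boundedly many", may depend on the family and the tolerances, but not on $a$ or on the trajectory. Constants in $O(\delta)$ depend only on dimensions and on a velocity bound.

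## 2 Solutions and cycles

Consider the inclusion
$$\dot x\in F(x,t),\tag{1}$$
for instance the Filippov inclusion of a discontinuous system. A function satisfying (1) almost everywhere is a *classical solution* if it is locally absolutely continuous (LAC). Following Seeber (2023), it is a *generalized solution* if it is ACG$_*$. This means that it is continuous and that its domain is a countable union of sets on which it is absolutely continuous in the restricted sense (AC$_*$). An ACG$_*$ function with Lebesgue integrable derivative is absolutely continuous (Gordon, 1994).

**Definition 2.1.** Let $\Omega\subset\mathbb R^n$ be compact. An *$\varepsilon$-cycle* in $\Omega$ of a set-valued map $G$ is a nonconstant, closed, absolutely continuous curve $\gamma:[0,\Theta]\to\Omega$ such that, almost everywhere,
$$\operatorname{dist}(\dot\gamma,G(\gamma))\le\varepsilon(|\dot\gamma|+\bar v),\qquad \bar v=\frac1\Theta\int_0^\Theta|\dot\gamma|.\tag{2}$$
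The inclusion (1) has *cycle margin* $\varepsilon>0$ on $\Omega$ if $F(\cdot,t)$ has no $\varepsilon$-cycle in $\Omega$ for any $t<T$ sufficiently close to $T$.

Multiplying $F$ by a gain $k(t)>0$ preserves the margin. Gradient fields of $C^1$ potentials have no $\varepsilon$-cycles for $\varepsilon<1/2$, because pairing the velocity error with $\dot\gamma$ gives $\int|\dot\gamma|^2\le2\varepsilon\int|\dot\gamma|^2$.

## 3 Motivating examples

**Example 3.1.** Before $T$, the two examples of Seeber (2023) are $\dot x=A(t)x$ with
$$A=\begin{bmatrix}-4/\tau&1\\-2/\tau^2-1/\tau^4&0\end{bmatrix}\quad\text{and}\quad A=\begin{bmatrix}-1/\tau&1\\-1/\tau^2&0\end{bmatrix}.$$
In both cases there are $\omega>0$ and $z\in\mathbb C^2\setminus\{0\}$ with $|(i\omega I-A)z|\le C\tau\omega|z|$. For the first matrix, take an eigenvector for the eigenvalue $-2/\tau+i\omega$, where $\omega\sim\tau^{-2}$. For the second, take $\omega=1/\tau$ and $z=(-i\tau,1)$. The ellipse $s\mapsto\operatorname{Re}(ze^{i\omega s})$ has mean speed at least $\omega|z|/2$, so it is a $2C\tau$-cycle. Neither system has a cycle margin on a ball about the origin. △

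The next example explains the term $\bar v$ in (2).

**Example 3.2.** On the unit circle, let $\dot x=\tau^{-2}(-x_2,x_1)$, except that $\dot x=0$ on the arc $x_1>0$, $\tau\le x_2\le\tau+\tau^3$. If $\bar v$ were deleted from (2), the arc would block all cycles with $\varepsilon<1$. A solution, however, waits until the arc has moved past it. It then completes another turn in time at most $C\tau^2$, and so has infinite length. △

Some restriction on the time dependence is also needed. All frozen systems of $\dot x=\tau^{-1}\cos(1/\tau)$ are gradient systems, but its solutions converge with infinite variation.

## 4 Rerouting of trajectories

### 4.1 Nearly isometric deformations

A *coloring* is a family of maps $\chi_a$ from $\mathbb R^n$ to a finite set. A *$\delta$-map* is a map $h:\mathbb R^n\to\mathbb R^n$ such that $h-\mathrm{id}$ is $\delta$-Lipschitz.

The following lemma is proven in the appendix by refining the construction of Valette (2005, 2023). Closely related triviality statements underlie the stratifications of Mostowski (1985) and Halupczok (2014).

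**Lemma 4.1.** *Let $\chi$ be a coloring of $\mathbb R^n$, $n\ge1$, and let $\delta\in(0,1/2)$.*

*a) There are $\eta>0$, a family of nonempty finite sets $P_a$, and a family of charts $\Phi=\Phi_{a,c}$, $c\notin P_a$, defined on $B(0,\eta\operatorname{dist}(c,P_a))\subset\mathbb R^{n-1}\times\mathbb R$, with the following properties: $\Phi(0)=c$, $\Phi$ differs from an isometry by a $\delta$-Lipschitz map, and $\chi_a(\Phi(\xi,s))$ does not depend on $s$.*

*b) Suppose that the parameter is $(a,\tau)$ with $\tau>0$, and let $B$ be a closed ball. There are $\alpha,\eta>0$ and a family of $\delta$-maps $\Pi_\tau=\Pi_{a,\sigma,\tau}$ preserving $B$ such that, for each $a$, all sufficiently small $\sigma$, and $\tau,\tau'\in[(1-\eta)\sigma,\sigma]$,*
$$\Pi_\sigma=\mathrm{id},\qquad \chi_{a,\tau}\circ\Pi_\tau=\chi_{a,\sigma},\qquad \sup_B|\Pi_\tau-\Pi_{\tau'}|\le\sigma^{\alpha-1}|\tau-\tau'|.$$

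### 4.2 The rerouting theorem

**Definition 4.2.** Let $U_a:\mathbb R^n\to2^{\mathbb R^{n+m}}$ be a family with uniformly bounded values. A *$\delta$-path* is a Lipschitz curve $(x,y):[0,\ell]\to\mathbb R^{n+m}$ with $\operatorname{dist}((\dot x,\dot y),U_a(x))\le\delta$ almost everywhere. Its *output* is $y$, its *increment* is $w=(y(\ell)-y(0),\ell)$, and its *data* are $(x(0),x(\ell),w)$. To *reroute* a path is to replace it by one with the same data.

The increment can be changed by up to $\delta\ell$ by rescaling time and adding a linear function to $y$. This *correction* costs $O(\delta)$ in tolerance and preserves the trace of $x$.

**Theorem 4.3.** *For every such family and every $\delta>0$, the following hold.*

*a) There is a family of sets $\mathcal R_a$ that contains the data of all $0$-paths and consists of data of $\delta$-paths.*

*b) There is a family of finite sets $H_a(c,\ell)\subset\mathbb R^n$, whose elements are called hubs, such that every $0$-path of duration $\ell$ starting in $B(c,\ell)$ can be rerouted to a $\delta$-path visiting a hub.*

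The number of hubs is bounded, by uniform finiteness. Applied to a neighborhood of $U_a$, the theorem also covers paths that already have a positive tolerance.

*Proof.* It suffices to obtain $O(\delta)$-paths for small $\delta$. After rescaling time, all paths considered have speed at most $1$. We use induction on $n$, with $m$ arbitrary.

In finite dimension, an integral lies in the convex cone generated by the values of its integrand. For $n=0$, one can therefore take for $\mathcal R_a$ the convex cone generated by $\overline{U_a}\times\{1\}$, and b) is trivial. Let $n\ge1$.

*Step 1: local statements.* Color $x$ by the set of cubes of mesh $\delta$ that meet $U_a(x)$. Apply Lemma 4.1a) and put $D(x)=\operatorname{dist}(x,P_a)$. In a chart, paths of $U_a$ correspond, at a cost of $O(\delta)$ in either direction, to paths of the suitably rotated system $\xi\mapsto U_a(\Phi(\xi,0))$. That system has $n-1$ states, with $s$ as an additional output. For small $\eta\le1$, induction gives:

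- (L1) A family $\mathcal R^{\rm loc}$ of data of $O(\delta)$-paths contains the data of all $0$-paths with $\ell\le\eta D(x(0))$. Such short paths are called *local*.
- (L2) Statement b) holds with tolerance $O(\delta)$ if $\ell\le\eta D(c)$.

For (L2), reroute the middle third of the path so that $\xi$ visits a hub. Then correct the parts before and after the visit, so that $s$ lies on a grid of mesh $\delta\ell$ at that moment.

Steps 1–3 remain valid when $P_a$ is enlarged. We may thus use them, with one $P_a$ and one $\eta$, for each of the finitely many $O(\delta)$-neighborhoods of $U_a$ that occur below.

*Step 2: walks.* Put $\kappa=\eta/100$. Cover $\{\rho\le D<2\rho\}$ by boundedly many balls of radius $\kappa\rho$. Then (L2) gives families of points $h_1(\rho),\dots,h_N(\rho)$ with $\rho/2\le D(h_i(\rho))\le3\rho$. Every $0$-path of duration $\kappa\rho$ starting in this shell can be rerouted through one of them.

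Draw an *edge* $(i,\rho)\to(j,\rho')$, where $\rho'/\rho\in\{1/2,1,2\}$, if $\mathcal R^{\rm loc}$ contains data from $h_i(\rho)$ to $h_j(\rho')$ with duration in $[\kappa\rho,10\kappa\rho]$.

Given a $0$-path, cut each maximal time interval with $D>0$ into blocks on which $\int dt/D=3\kappa$. If a block starts with $\rho\le D<2\rho$, $\rho\in2^{\mathbb Z}$, reroute its first $\kappa\rho$ time units. The visits form a walk along edges, and $D\le4\rho$ on an edge starting at scale $\rho$. Towards an end in $P_a$, the walk is infinite and its scales tend to zero. At any other end, a local piece remains.

Refine the coloring by the union $\Gamma$ of the images of the $h_j$, and let $P_a^*$ be the finite set that Lemma 4.1a) gives for it. Choose a family of finite sets $Z_a\subset(0,\infty)$ containing the positive values of $D$ on $P_a^*$, such that on each complementary interval:

- the existence of each type of edge does not depend on $\rho$;
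- each $h_j$ has a fixed nearest point in $P_a$;
- each $h_j$ is $C^1$, and the coordinates of $h_j'$ are monotone.

Then there is $\theta\in(0,1/4)$ with the following property.

(W) *If $[\rho/16,16\rho]\cap Z_a=\emptyset$ and $|u|\le\theta$, an edge $(i,\rho)\to(j,\rho')$ can be replaced by an $O(\delta)$-path of the same duration from $h_i(\rho)$ to $h_j(e^u\rho')$.*

Indeed, $h_j(\rho')$ has distance at least $\rho/8$ from $P_a^*$. It is thus the center of a chart of radius at least $\rho/C$. Since $\dim\Gamma\le1$, the set $\Gamma$ is a finite union of $s$-segments in this chart. Monotonicity gives $|h_j'|\le C$ on $[\rho'/2,2\rho']$. Hence $h_j(e^u\rho')=\Phi(0,s)$ with $|s|\le C\theta\rho$. Add a linear drift in $s$ to a final part of the edge that lies in the chart and lasts $\rho/C$. This preserves colors, and it costs $O(\delta)$ if $\theta$ is small.

*Step 3: transfers.* We construct a family of sets $\mathcal Q_a$ of triples $(x,x',\rho)$ with two properties. First, $(x,x',\rho)\in\mathcal Q_a$ whenever a $0$-path with $D\le\rho$ joins $x$ to $x'$. Second, for each element of $\mathcal Q_a$, an $O(\delta)$-path of duration at most $C\rho$ joins $x$ to $x'$.

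On each component $J$ of $(0,\infty)\setminus Z_a$, the edges define a directed graph on $\{1,\dots,N\}$ with labels $\log_2(\rho'/\rho)$. Only finitely many such graphs exist. Call $\{\rho:[\rho/M,M\rho]\subset J\}$ the *core* of $J$, with $M\ge32$ to be fixed.

Suppose that a closed walk at $i$ has label sum $-q<0$, and fix one. Repeat it $k$ times, applying (W) at the end of each repetition. This realizes every value
$$\log(\rho/\rho')\in[k(q\log2-\theta),\,k(q\log2+\theta)].$$
These intervals cover a half-line. So there is $M_0$ such that $h_i(\rho)$ is joined to $h_i(\rho')$ whenever $\rho'\le\rho/M_0$ and both scales lie in the core. The scales decrease geometrically, so the duration is at most $C\rho$. If $\inf J=0$, infinite repetition reaches $h_i(0+)$. Positive label sums are treated symmetrically.

For each attainable label sum of modulus at most $\log_2M_0$, also fix one closed walk. Take $M$ so large that all fixed walks, when started in a core, stay within the range of (W). Call the connections just obtained *jumps*. They form a semialgebraic family and last at most $C\max(\rho,\rho')$. They include every pair $h_i(\rho),h_i(\rho')$ joined by a walk inside one core.

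Now take a $0$-path with $D\le\rho$. After deleting its loops at points of $P_a$, it consists of boundedly many pieces that meet $P_a$ only at their ends. On an infinite end of the corresponding walk, some index recurs in the lowest core, so that end can be replaced by a jump. Erase the loops of the remaining finite walk. It then has boundedly many vertices outside the cores, and between them it stays in one core. There, jump from the first to the last occurrence of each successive index.

The result has boundedly many local pieces, edges and jumps, each of duration at most $C\rho$. Define $\mathcal Q_a$ by the existence of such a chain.

*Step 4: proof of a).* Call $(x,x',w,E)$ a *certificate* if some $O(\delta)$-path from $x$ to $x'$ has an increment within $E$ of $w$. There are three families of basic certificates:

- elements of $\mathcal R^{\rm loc}$, with $E=0$;
- transfers $(x,x',0,C\rho)$, with $(x,x',\rho)\in\mathcal Q_a$;
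- stationary motions $(x,x,\mu(v,1),0)$, with $\mu\ge0$ and $(0,v)\in\overline{U_a(x)}$.

Three operations produce new certificates without increasing the tolerance. Certificates can be concatenated. The vector $w$ can be changed if $E$ is increased accordingly. Finally, repetition turns $(x,x,w,E)$ into $(x,x,\mu w,\mu E+|w|)$ for any real $\mu\ge0$.

A bounded number of operations produces a semialgebraic family. By correction, it therefore suffices to certify the data of every $0$-path with $E\le\delta\ell$, using boundedly many operations. Fix a small $\zeta>0$. The number of operations may depend on $\zeta$, but the constants $C$ below do not.

*Claim.* A $0$-path of duration $\ell'$ with $D\le2\rho$ can be certified with $E\le C(\rho+\zeta\ell')$.

Reroute the path as in Step 2. Retain the finitely many visits of scale at least $\sigma$, where $\sigma\in2^{\mathbb Z}$ is small. Consecutive retained visits are joined either by an edge or by a *dive*, which starts at scale $\sigma$ and stays in $D\le C\sigma$. Decompose this finite walk into a simple path and simple cycles.

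A simple walk has at most $N$ vertices per scale. The edges of the simple path and the two local end pieces thus contribute at most $C\rho$ to the increment. As $\sigma\to0$, the time with $D>0$ outside the retained edges and end pieces tends to zero. So does the time on edges of cycles whose largest scale is below $\sigma/\zeta$.

Consider any other cycle. Let $\rho'\ge\sigma/\zeta$ be its largest scale, and let $w$ be the sum of the increments of its edges. Then $|w|\le C\rho'$, and the duration component of $w$ is at least $\kappa\rho'$. Boundedly many of its edges start at scales above $\zeta\rho'$. Its other arcs form at most $N$ runs. These runs lie in $D\le C\zeta\rho'$, and their edges contribute at most $C\zeta\rho'$ to $w$. Replacing the runs by transfers gives a certificate $(x,x,w,C\zeta\rho')$, where $x$ lies on the rerouted path.

Almost everywhere on $\{D=0\}$ the motion is stationary. For small $\sigma$, the increment of the whole path is therefore within $C\rho$ of a vector in the convex cone generated by these loop increments and stationary velocities. The duration component of that vector is at most $\ell'$. By Carathéodory's theorem, it is a nonnegative combination of $m+1$ generators.

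Join the starting point, the base points of these generators, and the endpoint by transfers, in their order along the path. Insert the loops and stationary motions with their real multiplicities. The total error is at most $C(\rho+\zeta\ell')$, which proves the claim.

Now take any $0$-path of duration $\ell$. Among the disjoint bands $\{\rho<D\le2\rho\}$ with $\rho=2^{-k}\zeta\ell$, $1\le k\le\lceil1/\zeta\rceil$, choose one in which the path spends time at most $\zeta\ell$. Start a *low piece* whenever $D\le\rho$, and end it when $D$ reaches $2\rho$. Every completed low piece crosses the band, so there are at most $2\zeta\ell/\rho$ low pieces. The rest of the path splits into boundedly many local pieces. The claim gives a total error of at most $C\zeta\ell$, and $\zeta\le\delta/C$ proves a).

*Step 5: proof of b).* We first find boundedly many hubs, without requiring semialgebraic dependence. Fix a new small $\zeta$. If $D\ge\zeta\ell$ somewhere on the first half of the path, apply (L2) to a subpath of duration $\eta\zeta\ell/2$, using a bounded cover of $B(c,2\ell)$. If the path meets $P_a$, use the points of $P_a$ as hubs.

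Otherwise, the first half gives a finite walk with scales at most $\zeta\ell$. It cannot be simple, since it would then last at most $C\zeta\ell<\ell/2$. Let $(i,\rho)$ be a vertex of largest scale on a closed subwalk. There is then an edge $(j,\rho')\to(i,\rho)$ with
$$(h_i(\rho),h_j(\rho'),4\rho)\in\mathcal Q_a.$$
This property of $(i,\rho)$ is semialgebraic. Enlarge $Z_a$ so that it is constant on the complementary intervals.

If $\rho$ lies in a core, then (W) joins $h_i(\rho)$ to $h_i(e^u\rho)$, $|u|\le\theta$, in time $C\rho$, and the same holds throughout that core. Fix one scale $\rho_J\le\zeta\ell$ in each core that has one. A detour to $h_i(\rho_J)$ and back takes time at most $C\zeta\ell$. For small $\zeta$, a correction restores the increment. The points $h_i(\rho_J)$ and the boundedly many dyadic vertices outside the cores complete the set of hubs.

Finally, take $\mathcal R$ from a), and apply what was just shown to the $O(\delta)$-paths realizing $\mathcal R$. Let $\mathcal R'$ be the family from a) for the resulting tolerance. Require of a tuple of hubs that every element of $\mathcal R$ with duration $\ell$ and starting point in $B(c,\ell)$ is a concatenation of two elements of $\mathcal R'$ meeting at a hub. This condition is semialgebraic and is satisfied by a tuple of bounded size. Semialgebraic choice proves b). ∎

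## 5 Regularity of generalized solutions

### 5.1 Systems with a scalar gain

The first main result allows an arbitrary gain, with any set of singular instants.

**Theorem 5.1.** *Let $G:\mathbb R^n\to2^{\mathbb R^n}$ be semialgebraic, and put $S(x)=\{f/|f|:f\in G(x),\ f\ne0\}$. Suppose that, for some $\varepsilon\in(0,1)$, no nonconstant closed unit-speed curve satisfies $\operatorname{dist}(\dot\gamma,S(\gamma))\le\varepsilon$ almost everywhere. Then there is $C$ such that, for every function $k\ge0$, every generalized solution of $\dot x\in k(t)G(x)$ is classical and satisfies*
$$\int_I|\dot x|\le C\operatorname{diam}x(I)\tag{3}$$
*on each compact interval $I$ of its domain.*

**Remark 5.2.** With a suitable gain, a closed curve can be traversed infinitely often before $T$. The hypothesis is thus necessary for a length bound that tolerates small errors of direction.

*Proof.* First let $x$ be absolutely continuous, with $\ell=\operatorname{diam}x(I)>0$. Parametrized by arclength, it is a $0$-path of $S$. Cut it into pieces of length $\ell$. By Theorem 4.3b) with $\delta=\varepsilon/2$, every second piece can be rerouted through one of boundedly many hubs. Two visits to the same hub would give a forbidden closed curve. This proves (3).

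Now let $x$ be a generalized solution on $I$. Let $E$ be the closed set of instants near which $x$ is not absolutely continuous, and suppose that $E\neq\emptyset$. By Baire's theorem and continuity, some point of $E$ has a compact interval $J$ as a neighborhood in $I$ such that $x$ is AC$_*$ on $E\cap J$.

Then $\dot x$ is integrable on $E\cap J$, and the oscillations of $x$ on the components of $J\setminus E$ are summable. On these components $x$ is LAC, so their lengths are summable by (3). Hence $\dot x$ is integrable on $J$, and $x$ is absolutely continuous there. This is a contradiction. ∎

### 5.2 Systems with general time dependence

The following auxiliary lemma is proven in the appendix.

**Lemma 5.3.** *Let $\mathcal A\subset\mathbb R^p$ be bounded, open and semialgebraic, and let $g:\mathcal A^2\to(0,\infty)$ be semialgebraic. There is $M\ge1$ such that any finite sequence of balls in $\mathcal A$, with radii satisfying $\rho_j/2\le\rho_{j+1}\le\rho_j\le1/2$, contains respective points $a_j$ with $g(a_j,a_{j+1})\ge\rho_j^M$.*

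**Theorem 5.4.** *Let $F$ be semialgebraic on $\mathbb R^n\times[t_0,T)$, with cycle margin $\varepsilon\in(0,1)$ on a compact semialgebraic set $\Omega$. Let $d\ge0$ be semialgebraic and integrable on $[t_0,T)$. Then there are $t_1<T$ and $C$ such that every LAC curve in $\Omega$, defined on a subinterval of $[t_1,T)$ and satisfying*
$$\operatorname{dist}(\dot x,F(x,t))\le\tfrac\varepsilon2|\dot x|+d(t)\tag{4}$$
*almost everywhere, has length at most $C$.*

*In particular, if $F$ is locally bounded on $\mathbb R^n\times[t_0,T)$, every generalized solution $x:[t_0,T)\to\Omega$ of (1) extends to a classical solution on $[t_0,T]$.*

*Proof.* In the time $s=-\log\tau$, condition (4) reads $x'\in G(x,\tau)$, where
$$G(x,\tau)=\{\tau v:\operatorname{dist}(v,F(x,T-\tau))\le\tfrac\varepsilon2|v|+d(T-\tau)\}$$
for $x\in\Omega$, and $G$ is empty elsewhere. For $r,R>0$, let $U_{\tau,r,R}(x)\subset\mathbb R^{n+1}$ consist of

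- $(f/|f|,0)$ for $f\in G(x,\tau)$ with $|f|\ge R$;
- $(f/|f|,1)$ for all nonzero $f\in G(x,\tau)$;
- $(v,1)$ for all $|v|\le1$, provided that some $f\in G(x,\tau)$ has $|f|\le r$.

The output records slow motion. The set grows with $r$ and shrinks with $R$.

*Step 1: a frozen-time estimate.* We show that there are $K$ and $C$ such that, for small $\tau$ and $r\ge\tau d(T-\tau)$, every $(1/K)$-path of $U_{\tau,r,Kr}$ with increment $(\Delta y,\ell)$ satisfies
$$\ell\le K\Delta y+C.\tag{5}$$

Suppose that a $(2/K)$-path with $x(0)=x(\ell)$ has $\Delta y<\ell/K$. Measurably select elements of $U$ within $3/K$ of its velocity, together with the corresponding vectors $f$. The selected output rate equals $1$ for a time of at most $4\ell/K$.

Traverse the path at the rate $\max(|f|,r)$. The period is at most $5\ell/(Kr)$, and the length is at least $\ell/2$ for large $K$. Hence $\bar v\ge Kr/10$. The new velocity $v$ satisfies $|v-f|\le4|v|/K+3r$, so
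$$\operatorname{dist}(v,\tau F)\le\big(\tfrac\varepsilon2+O(1/K)\big)|v|+O(1/K)\,\bar v.$$
For large $K$, this contradicts the cycle margin. Closed paths therefore satisfy $\ell\le K\Delta y$.

Reroute an arbitrary $(1/K)$-path through a hub in each unit of time. Boundedly many hubs suffice, because $\Omega$ is bounded. Successively delete the closed parts between first and last visits to a hub. A bounded duration remains, which proves (5).

Fix $\delta$ so small that all tolerances $O(\delta)$ below are at most $1/K$. The next two steps turn a solution into a path to which (5) applies. They use rational exponents $\nu,\beta\in(0,1)$. The exponent $\nu$ is specified in Step 3 and depends only on $U$ and $\delta$. The exponent $\beta$ is chosen after $\nu$, and $t_1$ is chosen last.

*Step 2: freezing time.* Take a solution on a compact interval, and put $r=\tau^\beta$. Introduce a new time, again called $t$, and an output by
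$$\frac{dt}{ds}=\max(|x'|,r/2),\qquad \frac{dy}{dt}=\begin{cases}0,&|x'|\ge16r^\nu,\\1,&\text{otherwise.}\end{cases}$$
The new duration $L$ is at least the length of $x$, and $\Delta y\le\int16r^\nu\,ds\le C$. The curve $(x,y)$ follows $U_{\tau,r/2,16r^\nu}$ with running parameters $\tau(t)$ and $r(t)$.

We claim that, for all sufficiently small $e>0$, there is a curve $(x_e,y_e)$ that follows $U_{e,2r(t),4r(t)^\nu}$ with tolerance $O(\delta)$ and stays within $O(r(t)^2)$ of $(x,y)$. Here and in Step 3, end pieces of bounded duration are discarded.

For $a=(c,\ell)$, put $W_{a,\tau}=U_{\tau,\sqrt\ell,8\ell^{\nu/2}}$. If $r/2\le\sqrt\ell\le2r$, then
$$U_{\tau,r/2,16r^\nu}\subset W_{a,\tau}\subset U_{\tau,2r,4r^\nu}.\tag{6}$$
Theorem 4.3 gives hubs $h_i(a,\tau)\in B(c,3\ell)$ for $O(\delta)$-paths of $W_{a,\tau}$. It also gives a family $\mathcal R$ for $O(\delta)$-paths of $W_{a,\tau}\cup W_{a',\tau}$. For each $i,i'$ and each cube of mesh $\delta$ meeting $B(0,20)$, consider the statement
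$$\text{“}\,(h_i(a,\tau),h_{i'}(a',\tau),w)\in\mathcal R\text{ for some }w\text{ with }w/\ell\text{ in that cube.”}\tag{7}$$

Color $x$ by the cubes meeting $W_{a,\tau}(x)$, the cubes meeting $W_{a',\tau}(x)$, and the list of those hubs for $a$ and $a'$ that equal $x$. Apply Lemma 4.1b) with $B\supset\Omega$. There is a semialgebraic function $g(a,a')>0$ such that the conclusions of that lemma hold for $\sigma<g$, and all statements (7) have constant truth values for $0<\tau<g$. Let $M$ be given by Lemma 5.3, and take $\beta<\min(\alpha,1/(2M))$.

Cut the time interval at points $t_{j+1}=t_j+3r_j^2$, where $r_j=r(t_j)$. Since $ds/dt\le2/r$, both $r$ and $\tau$ change by a factor $1+O(r_j)$ over two consecutive blocks. Lemma 5.3 provides points $a_j=(c_j,\ell_j)$ within $r_j^2/10$ of $(x(t_j),r_j^2)$ with
$$g(a_j,a_{j+1})\ge(r_j^2/10)^M>\tau(t_j)=:\sigma_j.$$

On blocks $j$ and $j+1$, the maps $\Pi_{\tau(t)}^{-1}$ convert paths with running $\tau$ into paths with $\tau$ frozen at $\sigma_j$. The maps $\Pi_{\tau(t)}$ convert them back. Each conversion preserves hubs and costs $O(\delta)+O(\sigma_j^\alpha/r_j)=O(\delta)$.

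Convert the first $\ell_j$ time units of each block, reroute them through a hub, and convert them back. Then convert the part between the visits in blocks $j$ and $j+1$. Its duration lies in $[\ell_j,5\ell_j]$, so it verifies a statement (7) at $(a_j,a_{j+1},\sigma_j)$. The same statement then holds at $(a_j,a_{j+1},e)$ for all small $e$. Correct the corresponding paths to the original increments and concatenate them. By (6), this proves the claim.

*Step 3: making the thresholds constant.* Cut the time interval anew. Start with a level $\lambda_1=2r$, evaluated at the initial instant, and let block $j$ last $3\lambda_j^\nu$. Put $\lambda_{j+1}=\lambda_j/2$ if $r\le\lambda_j/4$ at the end of the block, and $\lambda_{j+1}=\lambda_j$ otherwise. Then $2r\le\lambda_j$ on block $j$.

On blocks after which the level is halved, reset $\dot y_e$ to $1$. Their durations form a geometric sequence, so $\Delta y_e\le C$ still holds. On the other blocks, $4r^\nu\ge\lambda_j^\nu$. Each block is now an $O(\delta)$-path of $U_{e,\lambda_j,\lambda_j^\nu}$.

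For $a=(c,\ell)$, let $h_i(a,\lambda,e)$ be hubs for $O(\delta)$-paths of $U_{e,\lambda,\ell}$. For $q\in\{1,1/2\}$, form the statements analogous to (7) for connections from $h_i(a,\lambda,e)$ to $h_{i'}(a',q\lambda,e)$ in $U_{e,\lambda,\ell}\cup U_{e,q\lambda,\ell'}$.

That such a statement holds *for all sufficiently small $e$* is a semialgebraic condition on $(a,a',\lambda)$. Its truth value is therefore constant for $0<\lambda<\tilde g(a,a')$, with a semialgebraic $\tilde g>0$. Let $\tilde M$ be the exponent of Lemma 5.3 for $\tilde g$. It depends only on $U$ and $\delta$, and we take $\nu<1/\tilde M$.

Let $x_j$ be the value of $x$ at the start of block $j$. Choose $a_j=(c_j,\ell_j)$ within $\lambda_j^\nu/10$ of $(x_j,\frac45\lambda_j^\nu)$ such that
$$\tilde g(a_j,a_{j+1})\ge(\lambda_j^\nu/10)^{\tilde M}>\lambda_j.$$
These choices do not depend on $e$. Moreover, $\ell_j\le\lambda_j^\nu$, and block $j$ of $x_e$ starts in $B(c_j,\ell_j)$. For each small $e$, rerouting the first $\ell_j$ time units of each block gives a list of true statements, one for each pair of consecutive blocks.

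There are finitely many possible lists. One of them occurs along a sequence $e\to0$, and so, by semialgebraicity, holds for all small $e$. For any $\mu\in(0,1)$, this list also holds with every $\lambda_j$ replaced by $\mu\lambda_j$, once $e$ is small enough.

Choose $\mu$ so that $r_*=\mu\lambda_1$ satisfies $Kr_*\le\min_j\ell_j$. Then choose $e$ small enough that also $e\,d(T-e)\le r_*$. This is possible because $d$ is semialgebraic and integrable. Correction and concatenation give an $O(\delta)$-path of the single system $U_{e,r_*,Kr_*}$, with duration at least $L-C$ and $\Delta y\le C$. Now (5) yields $L\le C$.

For the last assertion, local boundedness of $F$ makes a generalized solution LAC on $[t_0,T)$. Its derivative is integrable by the first assertion, so it extends absolutely continuously to $T$. ∎

**Remark 5.5.** If the usual Filippov existence conditions hold after $T$, the solution can then be continued classically. The margin depends on the coordinates. It suffices to verify it in scaled coordinates $z$ with $x=\Lambda(t)z$, provided that $z$ is bounded and $\Lambda$ is bounded, continuous and semialgebraic. Indeed, such a $\Lambda$ has bounded variation.

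## 6 Application: linear systems

For linear systems, the cycle margin is a familiar frequency-domain quantity and the criterion has a converse.

**Proposition 6.1.** *Let $A:[t_0,T)\to\mathbb R^{n\times n}$ be continuous and semialgebraic. The following are equivalent.*

*a) There is $\mu>0$ with $|(i\omega I-A(t))z|\ge\mu\omega|z|$ for all $\omega>0$, all $z\in\mathbb C^n$ and all $t$ near $T$.*

*b) The system $\dot x=A(t)x$ has a cycle margin on every closed ball.*

*c) For every $t_1\in[t_0,T)$ and all continuous semialgebraic functions $k>0$ and $d\ge0$ on $[t_1,T)$ with $d$ integrable, every generalized solution on $[t_1,T]$ of $|\dot x-k(t)A(t)x|\le d(t)$ is classical.*

Condition a) says that the frozen-time sensitivity function $s(sI-A(t))^{-1}$ is uniformly bounded on the punctured imaginary axis.

*Proof.* Assume a). An $\varepsilon$-cycle with $\varepsilon<1$ has a bounded derivative. Parseval's identity and (2) give
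$$\mu\|\dot\gamma\|_{L^2}\le\|\dot\gamma-A\gamma\|_{L^2}\le2\varepsilon\|\dot\gamma\|_{L^2}.$$
This proves b). Theorem 5.4, applied to $k(t)A(t)x$, shows that b) implies c).

Suppose that a) fails. The best constant $\mu(t)$ is semialgebraic and tends to zero, so $\mu(t)<\tau^{4\alpha}$ near $T$ for some rational $\alpha>0$. Choose semialgebraic $\omega(t)>0$ and $z(t)$ with $|z|=1$ and $|(i\omega I-A)z|\le\tau^{4\alpha}\omega$. Near $T$, they are $C^1$. Put
$$k=\tau^{-1-2\alpha}/\omega,\qquad \varphi=\tau^{-2\alpha}/(2\alpha),\qquad x=\tau^\alpha\operatorname{Re}(ze^{i\varphi}).$$
Since $\dot\varphi=k\omega$,
$$|\dot x-kAx|\le\Big|\frac{d}{dt}(\tau^\alpha z)\Big|+\tau^{3\alpha-1},$$
and the right-hand side is semialgebraic and integrable. With $x(T)=0$, the curve $x$ is ACG$_*$. It has infinite length, because $z$ converges and the amplitude $\tau^\alpha$ is proportional to $\varphi^{-1/2}$. Hence c) fails. ∎

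## 7 Conclusion

For semialgebraic systems that are locally bounded before $T$, the two failures of classical continuation identified by Seeber (2023) have a common cause: the frozen-time systems come arbitrarily close to having periodic orbits. A cycle margin excludes both failures and bounds the length of solutions near $T$ uniformly on a compact set. For general nonlinear time-varying systems, only sufficiency of the margin was shown. For linear systems, the margin is also necessary if solutions are to remain classical under all semialgebraic scalar gains and integrable semialgebraic disturbance bounds.

## Appendix: Proofs

Three published results are used. Below, $\hat x$ denotes $x$ with the coordinate $x_j$ omitted, and $\asymp$ denotes comparability with constants independent of $a$.

**(F1)** *Regular systems of hypersurfaces* (Valette, 2005; for families, Valette, 2023). Let $Y_a\subset\mathbb R^n$ be a family of sets with empty interior. On each piece of a finite semialgebraic partition of the parameters, there are unit vectors $e_1,\dots,e_{b-1}$ and families $E_1\subset\dots\subset E_b$ with $Y_a\subset\bigcup_k\partial E_k$. For each $k<b$, both $E_k$ and $E_{k+1}$ are closed subgraphs, in the direction $e_k$, of uniformly Lipschitz functions on $e_k^\perp$.

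**(F2)** *Preparation* (van den Dries and Speissegger, 2002). For a semialgebraic function $f(a,x)\ge0$ and each $j$, there is a finite semialgebraic partition on whose pieces $f\asymp g(a,\hat x)|x_j-\theta(a,\hat x)|^q$. Here $g,\theta$ are semialgebraic, $q\in\mathbb Q$, and $x_j\ne\theta$.

**(F3)** *Lipschitz cells* (Pawłucki, 2008). A family of subsets of $\mathbb R^n$ splits into finitely many families, each of which consists, for some $j$, either of graphs $x_j=\xi(\hat x)$ or of bands $\xi_-(\hat x)<x_j<\xi_+(\hat x)$ with $\xi_\pm$ infinite or uniformly Lipschitz. Pawłucki treats open sets, up to a nowhere dense remainder, over any real closed field and with constants depending only on $n$. The form for families follows by compactness, and the remainder is a finite union of graphs.

*Proof of Lemma 4.1.* Call a map $h$ *admissible* from $a$ to $a'$ if it is a semialgebraic $\delta'$-map, carries a specified coloring at $a$ to that at $a'$, and $|b_l(a')/b_l(a)-1|\le\delta'$ for finitely many specified semialgebraic functions $b_l>0$.

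*Ratios.* Given a family $f_a\ge0$ and $\delta''>0$, these specifications can be chosen so that every admissible map satisfies
$$|f_{a'}\circ h-f_a|\le\delta''f_a.\tag{8}$$
To see this, we first show, following Valette, that piecewise either $f=0$ or
$$f\asymp b(a)\prod_l\operatorname{dist}(x,X_{l,a})^{q_l}$$
for some families of sets $X_l$.

Apply (F2) for every $j$, and apply (F3) to a common refinement. On a graph, use induction on $n$. On a band, suppose for example that $\theta\le\xi_-$. Then $x_j-\theta=(x_j-\xi_-)+(\xi_--\theta)$. The first term is comparable to the distance to the graph of $\xi_-$, and the second does not depend on $x_j$. Split according to which term is larger, and use induction for the functions of $\hat x$.

Refine the pieces so that the ratio of the two sides is nearly constant on each. Color by the pieces and by the sets $X_l$. An admissible map changes each distance by a factor in $[1-\delta',1+\delta']$, which gives (8) for small $\delta'$.

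*Lifting.* Apply (F1) to the union of the boundaries of the color classes, and put $H_k=\partial E_k$. Let $\psi_1:\mathbb R^{n-1}\to H_1$ be the graph parametrization. Define $\psi_{k+1}=\psi_k+l_ke_k\in H_{k+1}$, with $l_k\ge0$. These maps are uniformly bi-Lipschitz. The space $\mathbb R^n$ is the union of the slabs
$$\{\psi_k(y)+u\,l_k(y)e_k:\ y\in\mathbb R^{n-1},\ 0\le u\le1\}$$
and of two outer slabs, with points $\psi_1(y)-ue_1$ and $\psi_b(y)+ue_{b-1}$, $u\ge0$. The color is constant on each open $u$-segment.

Color $y$ by the colors of these segments and of the points $\psi_k(y)$. Also record a cube of mesh $\delta''$ containing $D\psi_k(y)$, or that this derivative does not exist. Refine the specifications so that $\delta'\le\delta''$ and (8) holds for all $l_k$.

An admissible map $h$ of $\mathbb R^{n-1}$ lifts to the map $\hat h$ given in each slab by $(y,u)\mapsto(h(y),u)$. Since $h$ preserves the zeros of the $l_k$, the lift is well defined and continuous. It preserves colors. With $\Delta_k=\psi_{k,a'}\circ h-\psi_{k,a}$, we have in slab $k$
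$$\hat h-\mathrm{id}=(1-u)\Delta_k+u\Delta_{k+1}.$$
Almost everywhere, $\|D\Delta_k\|\le C\delta''$, $|\Delta_{k+1}-\Delta_k|\le\delta''l_k$, $\|D_xy\|\le C$ and $|\nabla_xu|\le C/l_k$. In the outer slabs, $\hat h-\mathrm{id}$ equals $\Delta_1$ or $\Delta_b$. So the continuous semialgebraic map $\hat h-\mathrm{id}$ has derivative at most $C\delta''$, and $\hat h$ is a $\delta$-map for small $\delta''$.

*Part a).* We construct $P_a$ and $n$ continuous color-preserving flows $\phi^i_t$, semialgebraic in $(a,e^t,x)$, such that $\phi_t^i$ is a $\delta$-map for $|t|\le\eta$ and
$$\max_i|\phi^i_t(x)-x|\ge t\operatorname{dist}(x,P_a)/C\qquad(0\le t\le\eta).\tag{9}$$
The case $n=0$ is trivial. For the inductive step, lift the $n-1$ flows of $\mathbb R^{n-1}$, whose finite set is $P'$, and put $P=\bigcup_k\psi_k(P')$. Add the flow $u\mapsto e^tu/(1-u+e^tu)$, with $u\mapsto e^tu$ in the outer slabs. By the derivative bounds for $y$ and $u$, it consists of $C|t|$-maps for small $t$.

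One of the lifted flows moves $x$ by at least $t\operatorname{dist}(y,P')/C$. The added flow moves it by at least $t/C$ times its distance to the nearer end of its segment. This gives (9).

Take $\eta\le\delta$. Given $c$, choose a flow $\phi$ attaining the maximum in (9) at $x=c$, $t=\eta$, and put $v=(\phi_\eta(c)-c)/\eta$. For $|x-c|\le\eta|v|$,
$$\phi_\eta(x)-x=\eta v+O(\delta)\eta|v|.$$
Let $h=\eta/k$ with $k\in\mathbb N$. For $|t|\le\eta$, the vector $\phi_{t+h}(x)-\phi_t(x)$ differs from $\phi_h(x)-x$ by at most $\delta|\phi_h(x)-x|$. Summing $k$ such vectors shows that each of them equals $hv+O(\delta)h|v|$. Hence $t\mapsto\phi_t(x)-tv$ is $O(\delta)|v|$-Lipschitz on $[-\eta,\eta]$. The map
$$\Phi(\xi,s)=\phi_{\log(1+s/|v|)}(c+\xi),\qquad \xi\perp v,\quad |(\xi,s)|<\eta|v|/2,$$
is the required chart with $O(\delta)$ in place of $\delta$, which suffices.

*Part b).* Include $B$ and its boundary in the coloring. The indices $k$ for which $H_k$ meets $B$ form an interval. Translate $y$, semialgebraically in the parameters, so that $\psi_k(0)\in B$ for the first such $k$. The Lipschitz bounds then give $|\psi_k(0)|\le C$ for all these indices. They also confine every $y$ with $\psi_k(y)\in B$ to a fixed ball $B'$.

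Use induction on $n$, with the ball $B'$, to obtain maps $\Pi'_\tau$. For fixed $a$, each $b_l(a,\tau)$ is asymptotic to a multiple of a power of $\tau$, with exponent bounded independently of $a$. So $\Pi'_\tau$ is admissible for small $\eta$ and $\sigma$. Let $\Pi_\tau$ be its lift. For $x\in B$, the point $\Pi_\tau(x)$ is a fixed convex combination of points $\psi_{k,\tau}(\Pi'_\tau y)$ in $B$. It remains to bound $\partial_\tau\psi_k$ on $B'$ for these $k$.

We use curve selection, as in Daniilidis and Drusvyatskiy (2017). For small $\tau$, the map $\psi_k$ is $C^1$ near $(\tau,y)$ for a dense set of $y$. Being uniformly Lipschitz in $y$, it is jointly continuous for these $\tau$. Among the $C^1$ points, choose a semialgebraic curve $y(\tau)\in B'$ along which
$$|\partial_\tau\psi_k|\ge\min\big(\tfrac12\sup\nolimits_{B'}|\partial_\tau\psi_k|,\ 1/\tau\big).$$
The curves $y(\tau)$ and $\psi_{k,\tau}(y(\tau))$ are bounded, and their Puiseux denominators are bounded independently of $a$. Their derivatives are therefore $o(\tau^{\alpha-1})$ for some rational $\alpha>0$ independent of $a$. The chain rule gives $\sup_{B'}|\partial_\tau\psi_k|=o(\tau^{\alpha-1})$. Decreasing $\alpha$ absorbs the remaining constants. ∎

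*Proof of Lemma 5.3.* Since $g>0$, it satisfies a polynomial identity $\sum_lq_l(a,a')g^l=0$ with $q_0\not\equiv0$. Hence $g\ge|q_0|/C$ on the bounded set $\mathcal A^2$. Let $q(a)$ be a nonzero coefficient of $q_0$, regarded as a polynomial in $a'$.

On a ball of radius $\rho$ in $\mathcal A$, a polynomial $p$ of degree at most $N$ attains a modulus of at least $\|p\|\rho^N/C$, where $\|p\|$ is the norm of its coefficients. Fix $N\ge\deg q_0+\deg q$, and choose $a_1$ with $|q(a_1)|\ge\rho_1^N/C$. Given $a_j$, apply the same bound to $q_0(a_j,\cdot)q(\cdot)$. This gives $a_{j+1}$ with
$$|q_0(a_j,a_{j+1})\,q(a_{j+1})|\ge\|q_0(a_j,\cdot)\|\,\rho_{j+1}^N/C.$$
It follows that $|q(a_{j+1})|\ge\rho_{j+1}^N/C$, with $C$ independent of $j$. It also follows that $|q_0(a_j,a_{j+1})|\ge|q(a_j)|\rho_{j+1}^N/C\ge\rho_j^{2N}/C$. Since $\rho_j\le1/2$, a larger exponent absorbs $C$. ∎
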